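\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\LSD}{\textsf{LSD}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Six Inner Loops Suffice: \\ Convergence of Learning with Stochastic Dominance Made Elementary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning with Stochastic Dominance (\LSD) is a nested-loop subgradient method that searches for a decision which no other decision dominates in the second order. Cen et al.\ showed that it reaches accuracy $\epsilon$ in $\widetilde{\mathcal O}(\epsilon^{-2})$ iterations. A proof has to deal with {\bf i)} sampling error over a continuum of thresholds, and {\bf ii)} an objective that may change $\mathcal O(\epsilon^{-1})$ times. The original proof uses Rademacher complexity for the first and estimates the length of each inner loop for the second.

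We give a shorter proof that does neither. Jensen's inequality reduces the continuum to one threshold at a time, so that Hoeffding's lemma is the only concentration tool needed. A single bound on a potential then certifies the output and limits how often each step size is used. As a result, the whole run costs at most six full inner loops. We also make explicit two problem constants that the original statement leaves inside $\widetilde{\mathcal O}(\cdot)$, and show that neither can be removed.
\end{abstract}

\section{Introduction}\label{sec:intro}

Two decisions with the same expected outcome can carry very different risks. A predictor may have a small average loss and still make rare large errors, and a portfolio may pay for its mean return with a heavy downside. Second-order stochastic dominance (SD) separates such decisions by comparing their expected shortfalls below every threshold. Since this is only a partial order, the natural target of learning is a decision that no competitor improves upon at all thresholds at once.

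\subsection{Convergence of Learning with Stochastic Dominance}

\citet{cen2024} introduced \LSD\ for this purpose. The method keeps a reference decision and takes stochastic subgradient steps until it finds a point that dominates the reference by a margin. That point becomes the new reference, and the step sizes start over. Their main result \citep[Theorem 1]{cen2024} is that, for concave outcomes, $\widetilde{\mathcal O}(\epsilon^{-2})$ iterations with batches of size $\widetilde{\mathcal O}(\epsilon^{-2})$ produce an $\epsilon$-optimal decision with high probability. To our knowledge, theirs is the only proof in the literature.

\paragraph{Challenges.} The work in that proof comes from two sources.
\begin{itemize}
\item The subgradient is taken at a threshold selected by the data, so the sampling error must be controlled uniformly. The original proof passes to a class of utility functions, quotes the Rademacher complexity of ReLU functions, and applies a generalization bound that rests on symmetrization and McDiarmid's inequality.
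\item Multiplying the two loop limits gives only $\widetilde{\mathcal O}(\epsilon^{-3})$ iterations. The original proof applies the subgradient estimate to the last inner loop to certify the output. It then applies the estimate to the earlier loops, inverts it to bound their lengths, and sums with the last few loops set aside.
\end{itemize}
We therefore ask:
\begin{center}
\textit{Does the guarantee for \LSD\ follow from scalar concentration and one potential bound?}
\end{center}

\subsection{Our contribution}

We show that it does, for the same algorithm, step sizes, acceptance test and outer loop limit.
\begin{itemize}
\item \textit{No empirical process theory.} A shortfall is an integral of indicators, so the largest error over all thresholds is at most an integral of scalar errors. Jensen's inequality gives this integral the tail of a single sample mean. No function class, covering or maximal inequality is involved.
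\item \textit{No estimate of loop lengths.} We count how many inner loops reach their $m$th step. If $M$ is the inner loop limit, at most $4+\sqrt{M/m}$ of them do, and the sum over $m$ is at most $6M$. The inequality behind this count, read at $m=M$, is the optimality of the output.
\end{itemize}

Section~\ref{sec:prelim} fixes the problem, and Section~\ref{sec:lsd} states the algorithm and the theorem. Section~\ref{sec:examples} shows that the two implicit constants are needed. The complete proof is in Appendix~\ref{sec:proof}.

\paragraph{Notation.} We write $(x)_+=\max(x,0)$, $\|\cdot\|$ for the Euclidean norm, and $\Pi_\Theta$ for the Euclidean projection onto $\Theta$. A random variable $W$ is $\sigma$-sub-Gaussian if $\EE e^{\lambda(W-\EE W)}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\RR$. Hoeffding's lemma \citep{hoeffding1963} states that a variable with values in an interval of length $\ell$ is $(\ell/2)$-sub-Gaussian.

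\subsection{Related works}

\paragraph{Optimization with stochastic dominance.} Dominance over a fixed benchmark was studied as a constraint by \citet{dentcheva2003}, and \citet{dai2023} gave a scalable solver for that problem. The moving reference, the algorithm and the theorem considered here are due to \citet{cen2024}. We invoke none of their lemmas, but we keep two of their ideas. One is to compare each inner loop with a minimizer of its own objective. The other, which they express as a triangle inequality, is that the present optimality gap pays for all later progress.

\paragraph{Merit functions and restarts.} Our potential is that gap, rescaled. With one objective per threshold, it is also the merit function $u_0$ of multiobjective optimization \citep[Section 3.1]{tanabe2020}. Tracking the squared distance to a comparator under a margin condition is the classical argument for the perceptron \citep{novikoff1962} and the subgradient method \citep{shor1985}. For a single objective, \citet{renegar2022} analyze restarts triggered by a prescribed decrease, by adding up the times between restarts.

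\paragraph{Concentration of risk estimates.} \citet{prashanth2022} bound the error of empirical risk measures by the $L^1$ distance between distribution functions, and then apply concentration theorems for the Wasserstein distance. Lemma~\ref{lem:sampling} starts from the same reduction. On a bounded range of thresholds, those theorems can be replaced by the standard fact that averaging preserves a bound on exponential moments.

\section{Stochastic Dominance and Approximate Optimality}\label{sec:prelim}

\paragraph{The dominance functional.} Let $\Theta\subseteq\RR^d$ be closed and convex. The outcome of a decision $\theta\in\Theta$ is $X_\theta=x(\theta,\xi)$, where the law of $\xi$ does not depend on $\theta$. Given an interval $[a,b]$ of thresholds, put
\[
F_\theta(\eta)=\EE(\eta-X_\theta)_+,\qquad
\Omega(\theta,v)=\max_{\eta\in[a,b]}\big[F_\theta(\eta)-F_v(\eta)\big].
\]
These are $F^2_{X_\theta}(\eta)$ and $\Omega_2(X_\theta,X_v)$ in the notation of \citet{cen2024}. A decision $v$ is \emph{$\epsilon$-optimal} if $\Omega(\theta,v)\ge-\epsilon$ for all $\theta\in\Theta$.

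\paragraph{Its empirical version.} A \emph{batch} consists of two samples $(\xi_i)_{i\le N}$ and $(\xi_i')_{i\le N}$, each made of i.i.d.\ copies of $\xi$, drawn independently of the past. It defines
\begin{equation}\label{eq:emp}
\widehat\Omega(\theta,v)=\max_{\eta\in[a,b]}\frac1N\sum_{i=1}^N\Big[\big(\eta-x(\theta,\xi_i)\big)_+-\big(\eta-x(v,\xi_i')\big)_+\Big].
\end{equation}
If $x$ is concave in $\theta$, then $\widehat\Omega(\cdot,v)$ is a maximum of convex functions, and hence convex.

\section{\LSD: Convergence from a Single Potential}\label{sec:lsd}

\subsection{The Algorithm}

Algorithm~\ref{alg:lsd} restates \LSD, writing $T$ and $M$ for the loop limits $T_{\texttt{max}}$ and $\overline T_{\texttt{max}}$. We call an outer iteration a \emph{round} and an inner iteration a \emph{step}. Steps are numbered from $1$, so that the step size $1/\sqrt s$ is defined.

\begin{algorithm}[h]
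\caption{\LSD\ \citep{cen2024}}\label{alg:lsd}
\textbf{Input:} $\theta_0\in\Theta$.\\
\For{$t=0,\dots,T-1$}{
 Set $\theta_{t,1}=\theta_t$.\\
 \For{$s=1,\dots,M$}{
  Draw a batch and take a subgradient $g_{t,s}$ of $\widehat\Omega(\cdot,\theta_t)$ at $\theta_{t,s}$.\\
  Set $\theta_{t,s+1}=\Pi_\Theta\big(\theta_{t,s}-g_{t,s}/\sqrt s\big)$.\\
  Draw a batch and test whether $\widehat\Omega(\theta_{t,s+1},\theta_t)\le-\epsilon/2$.\\
  \If{the test is passed}{Set $\theta_{t+1}=\theta_{t,s+1}$ and \textbf{break}.}
 }
 \If{all $M$ tests failed}{\textbf{Return} $\theta_t$.}
}
\end{algorithm}

The original algorithm has no projection; it is the case where $\Theta=\RR^d$, or where the steps stay in $\Theta$. Its direction is obtained by averaging the expression maximized in \eqref{eq:emp} over maximizing thresholds and taking a subgradient of the average by the chain rule. This average is a convex minorant of $\widehat\Omega(\cdot,\theta_t)$ that is exact at $\theta_{t,s}$, so that direction is a valid choice of $g_{t,s}$. The batch of a failed test may also be reused for the next subgradient, and our proof covers both conventions.

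\subsection{Theoretical Analysis}

The $\widetilde{\mathcal O}(\cdot)$ notation of the original theorem suppresses a distance scale and a noise scale. To give explicit bounds, we name them. Let $D$ and $\sigma>0$ be constants such that, in every run and every round $t$:
\begin{itemize}
\item[(D)] $\Omega(\cdot,\theta_t)$ has a minimizer $\theta_t^\star\in\Theta$, chosen as a function of $\theta_t$, with $\|\theta_t-\theta_t^\star\|\le D$;
\item[(S)] $(a-X_\theta)_+$ is $\sigma$-sub-Gaussian for each value $\theta$ taken by an iterate or by $\theta_t^\star$.
\end{itemize}
Both conditions are used in the proof of \citet{cen2024}. Its Steps 2 and 3 treat $\|\theta_t-\theta_t^\star\|$ as a constant, which is (D). Its Lemma~1 applies a bound for $[0,1]$-valued functions \citep[Theorem 3.3]{mohri2018} to a class that contains $(a-\cdot)_+$ up to sign, and such boundedness implies (S). Section~\ref{sec:examples} shows that the theorem is false if either condition is dropped. Both hold, for instance, when $\Theta$ is compact and $x$ is bounded below and continuous in $\theta$.

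\begin{theorem}\label{thm:main}
Let $x(\theta,\xi)$ be concave in $\theta$, let $\|g_{t,s}\|\le G$ and $F_{\theta_0}(a)\le C$, and let $D,\sigma$ be as above. Given $\epsilon>0$ and $\delta\in(0,1)$, put $T=\lceil4C/\epsilon+1\rceil$ and $B=\sigma+b-a$, and take positive integers $M,N$ with
\begin{equation}\label{eq:params}
\frac{\epsilon}{2}\sqrt M\ge D^2+G^2(1+\log M),\qquad
N\ge\frac{1152B^2}{\epsilon^2}\log\frac{12TM}{\delta}.
\end{equation}
Then, with probability at least $1-\delta$, Algorithm~\ref{alg:lsd} takes at most $6M$ steps in total and returns a point $\theta_t$ such that
\[
\Omega(\theta,\theta_t)\ge-\epsilon\qquad\text{for all }\theta\in\Theta.
\]
\end{theorem}

We add three comments.
\begin{itemize}
\item For $\epsilon\le1$, condition \eqref{eq:params} is met by $M=\lceil A\epsilon^{-2}\log^2(e/\epsilon)\rceil$, with $A$ large enough in terms of $D$ and $G$, and by some $N=\mathcal O(\epsilon^{-2}\log(e/(\epsilon\delta)))$. The batch size, the inner loop limit and the total number of iterations are thus all $\widetilde{\mathcal O}(\epsilon^{-2})$, with no dependence on $d$. This is the full assertion of \citet[Theorem 1]{cen2024}.
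\item The bound $C$ is needed only at the initial point and the lowest threshold. Condition (S) allows unbounded outcomes, such as Gaussian returns.
\item The proof also covers dominance of order $k\ge3$ when $X_\theta\ge b-R$ for some $R>0$. On $[a,b]$, the $k$th distribution function is then $\frac{1}{(k-2)!}\int_{b-R}^b(\eta-r)_+^{k-2}\,\PP(X_\theta\le r)\dd r$. Bounding $(\eta-r)_+$ by $R$, the proof of Lemma~\ref{lem:sampling} applies with $B=R^{k-1}/(k-2)!$, and nothing else changes.
\end{itemize}

The proof measures the optimality gap of $\theta_t$ in units of $\epsilon/4$. A passed test spends at least one unit, and a round that reaches step $m$ has at most $3+\sqrt{M/m}$ units left. Termination, optimality and the step count all follow from these two facts; see Appendix~\ref{sec:proof}.

\section{Examples}\label{sec:examples}

The two examples below satisfy the concavity, subgradient and shortfall hypotheses displayed in the original theorem. They are not used in the proof.

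\subsection{The Distance Scale Is Needed}

Take $\Theta=[1,\infty)$, $\theta_0=1$, $[a,b]=[0,1]$ and the deterministic outcome $X_\theta=-1/\theta$. Then $F_\theta(\eta)=\eta+1/\theta$, we may take $C=2$ and $G=1$, and (S) is trivial. A point $v$ is $\epsilon$-optimal exactly when $v\ge1/\epsilon$. Each step moves $\theta$ to the right by at most $\theta^{-2}$, and $(\theta+\theta^{-2})^3\le\theta^3+7$. Reaching an $\epsilon$-optimal point therefore takes at least $(\epsilon^{-3}-1)/7$ steps.

\subsection{The Noise Scale Is Needed}

Let $c=10^{-3}$ and $\epsilon\le c$, and fix any $M$ and $N$. Take $\Theta=[0,1]$, $\theta_0=0$, $[a,b]=[0,c]$ and $X_\theta=-2\epsilon(1-\theta)-\xi$, where $\xi=2cN$ with probability $1/(2N)$ and $\xi=0$ otherwise. Then $F_\theta(\eta)=\eta+2\epsilon(1-\theta)+c$, so we may take $C=4c$ and $G=D=1$, which gives $T\le18c/\epsilon$. A point $v$ is $\epsilon$-optimal exactly when $v\ge1/2$.

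Let the two samples of a batch be independent, with means $\bar\xi$ and $\bar\xi'$. Then $\widehat\Omega(\theta,v)=-2\epsilon(\theta-v)+\bar\xi-\bar\xi'$, so each gradient step moves to the right by at most $2\epsilon$. A test is passed whenever $\bar\xi=0<\bar\xi'$. This has probability $q(1-q)>1/5$, because $q=(1-\frac1{2N})^N$ lies in $[1/2,e^{-1/2}]$. The expected number of steps is hence at most $5T$, and the expected distance travelled is at most $10\epsilon T\le0.18$. By Markov's inequality, the run visits an $\epsilon$-optimal point with probability at most $0.36$. So no batch size depending only on $\epsilon,\delta,a,b,C,G,D$ suffices.

\section{Conclusion}

The convergence theorem for \LSD\ follows from Hoeffding's lemma, Jensen's inequality and the expansion of a squared distance. The argument gives explicit parameters, and shows that the whole run takes at most six times the number of steps allotted to a single reference.

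\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Randomness enters only through the following lemma, proved in Appendix~\ref{sec:proof_lemma}.

\begin{lemma}\label{lem:sampling}
Fix $\theta$ such that $(a-X_\theta)_+$ is $\sigma$-sub-Gaussian, and let $x_1,\dots,x_N$ be i.i.d.\ copies of $X_\theta$. Then
\[
S=\max_{\eta\in[a,b]}\Big|\frac1N\sum_{i=1}^N(\eta-x_i)_+-F_\theta(\eta)\Big|
\]
satisfies $\PP(S>\rho)\le2e^{-N\rho^2/(2B^2)}$ for every $\rho>0$, where $B=\sigma+b-a$.
\end{lemma}

When a batch is drawn in round $t$, three points are already determined: the current iterate $w$, the minimizer $\theta_t^\star$, and the reference $\theta_t$. Conditionally on the past, apply Lemma~\ref{lem:sampling} with $\rho=\epsilon/24$ to $w$ and $\theta_t^\star$ on the first sample, and to $\theta_t$ on the second. There are at most $2TM$ batches, and by \eqref{eq:params} each application fails with probability at most $\delta/(6TM)$. So, with probability at least $1-\delta$, every batch satisfies
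\begin{equation}\label{eq:good}
\big|\widehat\Omega(\theta,\theta_t)-\Omega(\theta,\theta_t)\big|\le\frac{\epsilon}{12}\qquad\text{for }\theta\in\{w,\theta_t^\star\}.
\end{equation}
We work on this event from now on. Define the potential
\[
V_t=-\frac4\epsilon\inf_{\theta\in\Theta}\Omega(\theta,\theta_t)
=\frac4\epsilon\sup_{\theta\in\Theta}\,\min_{\eta\in[a,b]}\big[F_{\theta_t}(\eta)-F_\theta(\eta)\big],
\]
so that $\theta_t$ is $\epsilon$-optimal exactly when $V_t\le4$. Taking $\theta=\theta_t$ gives $V_t\ge0$. Taking $\eta=a$ and using $F_\theta\ge0$ gives $V_0\le4C/\epsilon<T$.

\paragraph{Step 1: a passed test lowers the potential.} If round $t$ passes a test, then \eqref{eq:good} gives $\Omega(\theta_{t+1},\theta_t)\le-\epsilon/4$. This says that $F_{\theta_{t+1}}\le F_{\theta_t}-\epsilon/4$ on $[a,b]$, and therefore
\begin{equation}\label{eq:drop}
0\le V_{t+1}\le V_t-1.
\end{equation}

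\paragraph{Step 2: failed tests bound the potential.} We claim that if round $t$ performs its $m$th step, then
\begin{equation}\label{eq:key}
V_t\le3+\sqrt{M/m}.
\end{equation}
We may assume $V_t>3$. For $s\le m$, the point $\theta_{t,s}$ either equals $\theta_t$ or has failed a test, so $\Omega(\theta_{t,s},\theta_t)\ge-7\epsilon/12$ by \eqref{eq:good}. The subgradient inequality and \eqref{eq:good}, for the batch that defines $g_{t,s}$, give
\[
\langle g_{t,s},\theta_{t,s}-\theta_t^\star\rangle
\ge\widehat\Omega(\theta_{t,s},\theta_t)-\widehat\Omega(\theta_t^\star,\theta_t)
\ge-\frac{7\epsilon}{12}+\frac{\epsilon V_t}{4}-\frac{2\epsilon}{12}
=\frac\epsilon4(V_t-3).
\]
Projection does not increase the distance to $\theta_t^\star$, and $1/\sqrt s\ge1/\sqrt m$. Hence
\[
\|\theta_{t,s+1}-\theta_t^\star\|^2\le\|\theta_{t,s}-\theta_t^\star\|^2-\frac{\epsilon(V_t-3)}{2\sqrt m}+\frac{G^2}{s}.
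\]
Summing over $s\le m$ and using (D) and \eqref{eq:params}, we get
\[
\frac\epsilon2(V_t-3)\sqrt m\le D^2+G^2(1+\log M)\le\frac\epsilon2\sqrt M,
\]
which is \eqref{eq:key}.

\paragraph{Step 3: counting.} By \eqref{eq:drop}, at most $V_0<T$ rounds pass a test, so the algorithm returns some $\theta_t$. That round performs its $M$th step, so $V_t\le4$ by \eqref{eq:key}, and the output is $\epsilon$-optimal.

For each $m\le M$, consider the first round that performs an $m$th step. By \eqref{eq:key} and \eqref{eq:drop}, at most $3+\sqrt{M/m}$ rounds follow it. An $m$th step is thus performed at most $4+\sqrt{M/m}$ times in the whole run. Since $\sum_{m\le M}m^{-1/2}\le2\sqrt M$, the total number of steps is at most
\[
\sum_{m=1}^M\Big(4+\sqrt{M/m}\Big)\le6M.
\]
This proves the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:sampling}}\label{sec:proof_lemma}

Put $h_r(x)=(a-x)_+/\sigma$ for $r<a$, and $h_r(x)=\mathbf 1\{x\le r\}$ for $r\ge a$. For $\eta\in[a,b]$,
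\[
(\eta-x)_+=(a-x)_++\int_a^\eta\mathbf 1\{x\le r\}\dd r=\int_{a-\sigma}^\eta h_r(x)\dd r.
\]
Hence $S\le\int_{a-\sigma}^b|Z_r|\dd r$, where $Z_r=\frac1N\sum_{i}h_r(x_i)-\EE h_r(X_\theta)$. Each $h_r(X_\theta)$ is $1$-sub-Gaussian, by hypothesis for $r<a$ and by Hoeffding's lemma for $r\ge a$. The interval $[a-\sigma,b]$ has length $B$, so Jensen's inequality and the independence of the $x_i$ give, for $\lambda>0$,
\[
\EE e^{\lambda S/B}\le\frac1B\int_{a-\sigma}^b\EE\big[e^{\lambda Z_r}+e^{-\lambda Z_r}\big]\dd r\le2e^{\lambda^2/(2N)}.
\]
Markov's inequality with $\lambda=N\rho/B$ yields $\PP(S>\rho)\le2e^{-N\rho^2/(2B^2)}$. \qed

\end{document}
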